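\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\DeclareMathOperator{\kit}{kit}
\DeclareMathOperator{\votes}{votes}
\DeclareMathOperator{\poly}{poly}

\title{A Quantum-inspired Algorithm for General Low-rank Learning Tasks with Unrestricted Access to Partial-sum Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many quantum machine learning algorithms read a low-rank dataset from binary trees of partial sums held in quantum random access memory. It has been expected since 2018 that all such algorithms can be dequantized. However, the best-known results cover the singular value transformation, and they use the trees only for sampling. A quantum algorithm is free to read the exact partial sums in superposition, which can be exponentially more powerful than sampling. In this paper, we give a classical simulation of an arbitrary quantum algorithm with this unrestricted access. It applies to every learning task that is invariant under reordering the data points and the features. If the quantum algorithm makes $T$ memory queries, the number made by the classical algorithm is polynomial in $T$, the rank, the word length and the logarithm of the size. Such tasks therefore admit no super-polynomial quantum advantage in memory queries. Both the invariance and the rank bound are necessary.
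\end{abstract}

\section{Introduction}

A sublinear learning algorithm needs its input in a suitable data structure. The standard choice in quantum machine learning is the binary tree structure (BNS) of Kerenidis and Prakash \cite{KP}. Each row of the data matrix is stored in a tree whose nodes hold sums of squared entries, and one more tree stores the row norms. Tang \cite{Tang} showed that the same trees let a classical algorithm match the quantum recommendation algorithm up to a polynomial. Similar results followed for principal component analysis \cite{TangPCA}, linear systems \cite{CLW,GLT} and minimum conical hulls \cite{DHLT}. They suggest a general principle, which Chia et al.\ \cite[Section 1.1]{Chia} attribute to \cite{TangPCA,GLT,CLW}: ``these techniques can likely be used to dequantize all QML that operates on low-rank data.''

The strongest evidence for this principle is the dequantization of the quantum singular value transformation \cite{Chia,JLS,BT}. It leaves two gaps. First, it treats one family of algorithms. Second, it treats the memory as a device that returns entries, norms and samples, whereas the memory holds exact sums over intervals. These sums reveal exact counts and lead by binary search to items that sampling never meets. Hence it has remained open whether some algorithm that reads the trees in superposition can learn from low-rank data with exponentially fewer queries than every classical algorithm that reads the same trees.

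We prove that no such algorithm exists when the task does not depend on the order of the data points and the features. Let the dataset have rank $k$, $N$ rows and columns in total, and $b$-bit words. If a quantum algorithm solves the task with $T$ queries to the trees, then our classical algorithm solves it with
\[
\poly(T,k,b,\log N,1/\epsilon)
\]
queries and additional error $\epsilon$. Nothing is assumed about the quantum algorithm, and the bound involves no condition number, norm or spectral gap. The result also covers several datasets, stored transposes, label vectors and kernel matrices.

Our plan resembles the conical hull algorithm of Du, Hsieh, Liu and Tao \cite{DHLT}, although we use none of their theorems. They project the data to low dimension, divide the work, and post-select from samples a few anchors whose cone contains the data. We work with the sums stored in the memory. After projecting onto a few rows, we post-select $\mathcal O(\log N)$ anchors. Up to a small explicit correction, the total of the data is \emph{exactly} a conical combination of the anchors, with known integer coefficients. Moreover, nearly all of the data can be cut into short packets that each sum to an anchor, and we can sample these packets. Once the data are listed packet by packet, a partial sum depends only on the packet in which it ends. The quantum algorithm must be correct on this ordering too, and there a small sample of packets suffices to simulate it.

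The consequence for quantum machine learning is that, on these tasks, a super-polynomial speedup cannot come from reading the memory in superposition. Our bound concerns queries and not running time. This is unavoidable unless quantum computation can be simulated efficiently, since a task may ask for the output of a small quantum circuit written in the data. The degree of our polynomial is large, and we have not optimized it.

\textbf{Related Work.} Three lines of research are relevant.
\begin{enumerate}
\item The framework of \cite{Chia} unifies the earlier quantum-inspired algorithms. It was made faster in \cite{BT} and robust to sampling errors in \cite{LG}, and the remaining quartic gap was shown to be tight in \cite{CHKO}. These works concern linear algebra with length-square sampling access. That access is exponentially too weak to simulate the algorithms considered here (Proposition \ref{prop:nec}).
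\item Symmetric functions of a string have at most polynomial quantum query speedups \cite{AA,Chailloux}; see \cite{HLYZ} for recent work on the optimal separations. Ben-David et al.\ \cite{BCG} extended this to matrices that are read entry by entry. They also showed that it fails for graphs given by adjacency lists. These are the closest results to ours, and our last step is Chailloux's use of Zhandry's small-range distributions \cite{Z12,Z15}. That argument does not apply directly to partial sums, which include adjacency lists as a special case.
\item Finding disjoint sets with equal sums by a sunflower argument \cite{ER} goes back to Erd\H{o}s and S\'ark\"ozy \cite{ES}, and collisions of subset sums give the integer Carath\'eodory bound of \cite{EiSh}. Lemma \ref{lem:equal} is a variant with a prescribed set size. The hierarchy of small buffers in our divide step follows the design of quantile sketches \cite{MP,KLL}.
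\end{enumerate}

Section \ref{sec:setup} defines the problem. Section \ref{sec:alg} presents the algorithm and its query complexity. Section \ref{sec:correct} states its correctness and shows that the hypotheses are needed, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\bm W(x,:)$ is the $x$-th row of a matrix $\bm W$. Logarithms are to base two. The size parameter is $N\ge2$, and $h=\lceil\log N\rceil$. A list of indices may contain repetitions. The distance between two random outputs is the total variation distance between their distributions. A quantum query to a function $f$ is the unitary $|x,z\rangle\mapsto|x,z\oplus f(x)\rangle$. Constants in $\mathcal O(\cdot)$ are absolute.

\subsection{General low-rank learning tasks}

\begin{defi}[Instance]\label{def:inst}
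Let $[N]$ be split into consecutive intervals $V_1,\dots,V_g$, called parts. An instance $I=(\bm D,\bm W)$ consists of an arbitrary $N\times N$ table $\bm D$ over a finite alphabet and a matrix $\bm W\in\mathbb Z^{N\times N}$ of rank at most $\rho\in[N]$ with $|\bm W(x,y)|\le2^b$. The parts, $\rho$ and $b$ are known. Classical and quantum algorithms query the same function
\[
O_I(x,y)=\Big(\bm D(x,y),\ \sum_{z\le y}\bm W(x,z)\Big).
\]
\end{defi}

This models the BNS of a rank-$k$ dataset $\bm X$ whose squared entries are stored as fixed-point numbers, which we scale to integers. Take three parts: the rows, the columns, and one extra index. Put $\bm X(i,j)^2$ in the block of $\bm W$ indexed by rows and columns, put the squared row norms in the row of the extra index, and put zero elsewhere. The table $\bm D$ holds the signs. The entrywise square of $\bm X$ has rank at most $k^2$, so $\bm W$ has rank at most $k^2+1$. A tree node is a difference of two prefix sums, and a prefix sum is a sum of $\mathcal O(h)$ nodes. Thus $O_I$ and the BNS simulate each other with overhead $\mathcal O(h)$, both classically and in superposition.

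Transposes, further datasets and label vectors are included by adding blocks and parts. A kernel matrix uses the same part for its rows and columns. An index with a special role, such as a test point, forms a part of its own.

A map $\phi:[N]\to[N]$ is \emph{admissible} if $\phi(V_i)\subseteq V_i$ for all $i$. It defines the instance $I^\phi$ with entries $\bm D(\phi(u),\phi(v))$ and $\bm W(\phi(u),\phi(v))$. An output is a tuple $o=(w;u_1,\dots,u_\ell)$ of a string and some indices, and we put $\phi(o)=(w;\phi(u_1),\dots,\phi(u_\ell))$.

\begin{defi}[Invariant task]
A task specifies the valid instances and the correct outputs for each. It is invariant if, for every valid $I$ and every admissible permutation $\pi$, the instance $I^\pi$ is valid, and $\pi(o)$ is correct for $I$ whenever $o$ is correct for $I^\pi$.
\end{defi}

Examples are predicting the label of a test point, recommending an item to a given user, choosing cluster centers among the data, and finding a minimum conical hull. Throughout, $\mathcal A$ is a quantum algorithm that makes at most $T\ge1$ queries and outputs at most $T$ indices.

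\subsection{The small-range scheme for invariant tasks}

We use two known facts about quantum queries.

\begin{lem}[{\cite[Section 3.1]{Z15} and \cite[Corollary 7.5]{Z12}}]\label{lem:zh}
Consider a quantum algorithm that makes $q$ queries.
\begin{enumerate}
\item It distinguishes a uniform permutation of an $n$-element set from a uniform function on that set with advantage $\mathcal O(q^3/n)$.
\item It distinguishes a uniform function $X\to Y$ from the composition of independent uniform functions $X\to[r]$ and $[r]\to Y$ with advantage $\mathcal O(q^3/r)$.
\end{enumerate}
\end{lem}

\begin{lem}[Hybrid argument \cite{BBBV}]\label{lem:bbbv}
Suppose that two oracles agree outside a set $J$ of inputs. In the run with the second oracle, let $w_j$ be the probability that measuring the $j$-th query gives an input in $J$. Then the outputs of the two runs are at distance at most $2\sum_j\sqrt{w_j}$.
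\end{lem}

When only entries can be queried, the scheme of \cite{Chailloux,BCG} runs $\mathcal A$ on $I^\phi$ for a random $\phi$ of small range. By Lemma \ref{lem:zh}, this looks like a random reordering of $I$. The reduction needs each query to depend on few values of $\phi$, but a prefix sum depends on up to $N$ of them. The conclusion also fails: resampling usually changes the total at the root of a tree, and one query detects this.

\subsection{Reformulation as a conical hull problem}

Let $\mathcal B\subseteq[N]$ be a set of indices whose rows serve as projection directions. The \emph{projection} of a list $S=(x_1,\dots,x_\ell)$ is the integer vector
\[
\lambda(S)=\Big(\ell,\ \Big(\sum_{j=1}^\ell\bm W(y,x_j)\Big)_{y\in\mathcal B}\Big).
\]
It is additive, and its first coordinate is the length. Sets are regarded as increasing lists. The projection of an interval costs at most $2|\mathcal B|$ queries. We call an index $x$ \emph{covered} if $\bm W(x,:)$ lies in the span of the rows indexed by $\mathcal B$. For such an $x$, the sum of its row over a list $S$ is determined by $\lambda(S)$.

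For each part $V_i$ we will find a small set $E_i\subseteq V_i$ and \emph{anchors} $\sigma_{i,0},\dots,\sigma_{i,h-1}$ such that
\begin{equation}\label{eqn:cone}
\lambda(V_i)=\lambda(E_i)+\sum_{t=0}^{h-1}n_t\,\sigma_{i,t},
\end{equation}
where the positive integers $n_t$ are fixed in advance. We also require that $V_i\setminus E_i$ contain nearly $n_t$ lists of projection $\sigma_{i,t}$ for every $t$, all disjoint, and that we can sample these lists. The difficulty is that Eqn.~(\ref{eqn:cone}) must hold with no error, although the algorithm sees only a tiny portion of $V_i$.

\section{Main Algorithm}\label{sec:alg}

The algorithm works in rounds, each with a fixed set $\mathcal B$. The divide step spreads every part over an auxiliary tree in which each path accounts for the total exactly. The post-selection step learns anchors from random paths and samples lists that realize them. The indices found in one round become projection directions in the next. After the last round, the conquer step assembles an instance from the sampled lists and simulates $\mathcal A$ on it.

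Let $m$ be the least positive integer such that
\begin{equation}\label{eqn:m}
m\ge2B+4,\qquad\text{where } B=h(\rho+1)\log(4mN2^b).
\end{equation}
Then $m=\mathcal O(h\rho(b+h))$. For $\epsilon\in(0,1)$, set
\begin{equation}\label{eqn:par}
\begin{gathered}
c=\lceil gh/\epsilon\rceil,\qquad r=c^2T^5,\qquad P=cr,\qquad \delta=\frac1{cP},\qquad L=\frac\rho\delta,\\
G=\frac{2m^2}\delta,\qquad R=\frac{G^2}{\delta^2},\qquad Q=GR,\qquad K=\frac{GQ}\delta,\qquad n_t=\frac{K2^t}G.
\end{gathered}
\end{equation}
All of these except $\delta$ are integers. Also $m\mid G$, $Q\mid K$ and $P\mid n_t$.

\subsection{Equal-sum dealing operations}\label{sec:deal}

\begin{lem}[Equal sums]\label{lem:equal}
Let every element of a finite set $X$ carry a value in an abelian group. Suppose that the $m$-element subsets of $X$ have at most $2^B$ different sums, where $m\ge2B+4$. If $|X|\ge2m^2d$ for a positive integer $d$, then $X$ has $d$ disjoint $m$-element subsets with the same sum.
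\end{lem}

The rank bound lets us apply this lemma however large $\mathcal B$ is. A projection is determined by the length and by the coordinates belonging to a basis of the rows in $\mathcal B$. For a list of length at most $mN$, each of these at most $\rho+1$ integers has absolute value at most $mN2^b$. Therefore
\begin{equation}\label{eqn:count}
\text{the projections of $h$ lists of length at most $mN$ take at most $2^B$ joint values.}
\end{equation}

To \emph{deal} a collection of disjoint intervals to $d$ recipients, repeat the following while at least $2m^2d$ intervals remain. Take the lexicographically first $d$ disjoint sets of $m$ intervals with equal total projection, and hand one set to each recipient. Lemma \ref{lem:equal} and (\ref{eqn:count}) show that such sets exist. All recipients receive the same total projection.

\subsection{The implementation of the algorithm}

The first two steps are run on each part $V_i$ separately.

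\textit{\underline{Divide step.}} Consider a tree whose root has $K$ children and whose other nodes have two children each. The $K2^t$ nodes at distance $t+1$ from the root form \emph{tier} $t$. At first the root holds the single interval $V_i$, and the other nodes hold nothing. Perform the following $h$ times.
\begin{enumerate}
\item Every node splits each of its intervals that is not a singleton into two intervals whose lengths differ by at most one.
\item From the root downwards, every node adds the intervals just received from its parent to its collection, and then deals the collection to its children.
\end{enumerate}
At the end all intervals are singletons. Let $\kit(\nu)$ be the set of indices held by a node $\nu$, and let $E_i$ be the kit of the root. A \emph{path} is a descending sequence $\omega=(\nu_0,\dots,\nu_{h-1})$ with $\nu_t$ in tier $t$. Its \emph{signature} is the tuple $(\lambda(\kit(\nu_t)))_{0\le t<h}$. The process is deterministic, and the algorithm evaluates it only at the root and along the paths that it needs.

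\begin{prop}\label{prop:divide}
The kits of the root and of tiers $0,\dots,h-1$ partition $V_i$. We have $|E_i|<2m^2K$, and every other kit has fewer than $4m^2$ elements. There is a vector $Z_i$ such that
\begin{equation}\label{eqn:path}
\lambda(V_i)=\lambda(E_i)+KZ_i,\qquad\sum_{t=0}^{h-1}2^t\lambda(\kit(\nu_t))=Z_i\quad\text{for every path.}
\end{equation}
The root can be evaluated from $\mathcal O(m^2hK)$ projections of intervals. The kits and the signature of any path then take $\mathcal O(m^2h^2)$ further projections.
\end{prop}

\textit{\underline{Post-selection step.}} A \emph{pool} $\Omega$ is a sequence of $Q$ paths, and a \emph{group} is a set of $G$ positions in it. Let $\votes_s(\Omega)\le R$ be the largest number of disjoint groups whose signatures sum to $s$ within each group. Draw a training pool of independent uniform paths, and select as anchors a tuple
\[
s^*=(\sigma_{i,0},\dots,\sigma_{i,h-1})
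\]
with the most votes in it.

Next, for every $t<h$, list the nodes of tier $t$ in uniformly random order. Extend each node to an independent uniform path through it, and cut the list into pools. In each pool $\Omega$, fix by a deterministic rule an ordered family of $\votes_{s^*}(\Omega)$ disjoint groups with sum $s^*$. A \emph{ticket} of class $(i,t)$ is a pair $(\Omega,j)$ with $j\in[R]$, so there are $n_t$ tickets. The ticket is \emph{blank} if $j>\votes_{s^*}(\Omega)$. Otherwise its \emph{packet} is the concatenation of the tier-$t$ kits of the paths in the $j$-th group.

Every packet of class $(i,t)$ has projection $\sigma_{i,t}$. Distinct nodes have disjoint kits, so the packets have no repeated indices and are disjoint from each other and from $E_i$. Creating the tickets takes no queries. The algorithm \emph{opens} $r$ independent uniform tickets of each class, by evaluating their pools.

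\begin{thm}[Post-selection]\label{thm:post}
For any $\mathcal B$, the selected anchors always satisfy Eqn.~(\ref{eqn:cone}). In every class, a uniform ticket is blank with probability at most $4\delta$, over all the randomness of the step.
\end{thm}

The \emph{sketch} of a round consists of the indices in the sets $E_i$ and in the packets of the opened tickets.

\textit{\underline{Conquer step.}} Lay out the positions of $V_i$ as follows. The first $|E_i|$ positions hold $E_i$. The others form $P$ consecutive \emph{segments}. Each segment consists of $n_t/P$ \emph{slots} of class $(i,t)$ for $t=0,\dots,h-1$ in turn. A slot is an interval whose length is the first coordinate of $\sigma_{i,t}$, which may be zero. By the first coordinate of Eqn.~(\ref{eqn:cone}), the layout has exactly $|V_i|$ positions.

A \emph{filling} assigns to every slot a non-blank ticket of its class and writes the packet into the slot. It defines an admissible map $\phi$, where $\phi(u)$ is the index written at position $u$. The algorithm fills each slot with an independent uniform choice among the $r$ opened tickets of its class. The instance $I^\phi$ is then determined by the entries of $I$ on the sketch.

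\begin{algorithm}
\KwData{Classical access to $O_I$, a description of $\mathcal A$, and $\epsilon$.}
\KwResult{An output for $I$.}
Set $\mathcal B\leftarrow\emptyset$ and draw $\tau\in[L]$ uniformly\;
\For{rounds $j=1,\dots,\tau$}{
(\textit{\underline{Divide step}}) Compute $E_i$ for every part\;
(\textit{\underline{Post-selection step}}) Select the anchors, and open $r$ tickets of every class\;
If $j<\tau$, add the sketch to $\mathcal B$\;
}
Abort if a ticket opened in round $\tau$ is blank\;
(\textit{\underline{Conquer step}}) Draw a filling $\phi$ from the tickets opened in round $\tau$\;
Read $\bm D$ and $\bm W$ on all pairs of indices in the last sketch\;
With no further queries, sample an output $o$ of $\mathcal A$ on $I^\phi$ and return $\phi(o)$\;
\caption{Classical simulation of a quantum algorithm on partial-sum trees}
\label{alg:main}
\end{algorithm}

The instance $I^\phi$ need not be valid for the task. The last line is still well defined, because $\mathcal A$ is a circuit that can be run with any oracle.

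\subsection{Query complexity of the algorithm}

The cost is dominated by the projections computed at the roots in the divide step.

\begin{thm}\label{thm:comp}
Algorithm \ref{alg:main} makes at most
\[
\mathcal O\big(h\,g^2\rho^2m^{20}c^{64}\,T^{80}\big)=\poly(T,\rho,b,g,\log N,1/\epsilon)
\]
classical queries to $O_I$.
\end{thm}

\section{Correctness of the Algorithm}\label{sec:correct}

We compare the classical output with a run of $\mathcal A$ on a reordering of the true instance. The reordering is not uniform. It depends on the instance and is used only in the analysis.

\begin{thm}\label{thm:main}
For every instance $I$, there is a random admissible permutation $\pi$ such that the output of Algorithm \ref{alg:main} is at distance $\mathcal O(\epsilon)$ from $\pi(\mathcal A(I^\pi))$.
\end{thm}

For an invariant task, every $I^\pi$ is valid and $\pi$ carries correct outputs to correct outputs. Rescaling $\epsilon$ in Theorems \ref{thm:comp} and \ref{thm:main} gives our main result.

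\begin{coro}\label{coro:main}
Suppose that $\mathcal A$ solves an invariant task with probability at least $p$ on every valid instance. Then a classical algorithm solves it with probability at least $p-\epsilon$ using $\poly(T,\rho,b,g,\log N,1/\epsilon)$ queries. For a constant number of rank-$k$ datasets in the BNS, with or without their transposes, this is $\poly(T,k,b,\log N,1/\epsilon)$ reads of the same memory.
\end{coro}

Sampling tasks are covered as well. If the target distribution is carried along by reorderings, and $\mathcal A$ samples it to within distance $\eta$, then by convexity the classical algorithm samples it to within $\eta+\epsilon$.

The next proposition shows that the hypotheses cannot be removed. Its first two items transfer known separations to the BNS.

\begin{prop}\label{prop:nec}
The following hold with $g\le3$ and $b=\mathcal O(\log N)$.
\begin{enumerate}
\item Some non-invariant task on rank-one data takes $\mathcal O(1)$ quantum queries and $N^{\Omega(1)}$ classical queries.
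\item Some invariant task takes $\poly(\log N)$ quantum queries and $N^{\Omega(1)}$ classical queries, although its data matrix is entrywise within a factor $1+\mathcal O(N^{-10})$ of a rank-one matrix. So the dependence on the rank must be polynomial, and approximate rank does not suffice.
\item Some invariant task on rank-one data takes $\mathcal O(\log N)$ classical queries to $O_I$, but $\Omega(N)$ entry queries, norm queries and length-square samples. So the simulation must read the partial sums.
\end{enumerate}
\end{prop}

\section{Conclusion}\label{sec:concl}

We have shown that reading partial-sum trees in superposition gives at most a polynomial query advantage for invariant learning tasks on low-rank data. The proof writes the stored totals as exact conical combinations of a few anchors learned from samples, and then reorders the data so that the partial sums become local. Two questions remain. The first is the best degree of the polynomial. The second is whether the equal-sum sets, which we find by exhaustive search, can be replaced by objects that are efficient to compute.

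\appendix
\bigskip
Appendix \ref{app:divide} proves Lemma \ref{lem:equal} and Proposition \ref{prop:divide}. Appendices \ref{app:post}, \ref{app:main} and \ref{app:comp} prove Theorems \ref{thm:post}, \ref{thm:main} and \ref{thm:comp}. Appendix \ref{app:nec} proves Proposition \ref{prop:nec}.

\section{Two Combinatorial Subroutines}\label{app:divide}

\subsection{Equal sums}
\begin{proof}[Proof of Lemma \ref{lem:equal}]
Put $n=|X|$. For $0\le\ell\le m$, let $\mathcal F_\ell$ be a largest family of $\ell$-element subsets with a common sum, and let $f(\ell)=|\mathcal F_\ell|$. An element $x$ lies in at most $f(\ell-1)$ members of $\mathcal F_\ell$, because deleting $x$ from these members leaves sets with a common sum. Counting incidences gives $\ell f(\ell)\le nf(\ell-1)$. Hence
\[
q(\ell)=\ell!\,f(\ell)/n^\ell
\]
is nonincreasing, with $q(0)=1$. By the pigeonhole principle and $n\ge2m^2$,
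\[
q(m)\ge2^{-B}\prod_{j<m}\Big(1-\frac jn\Big)\ge2^{-B}\Big(1-\frac{m^2}{2n}\Big)\ge2^{-B-1}.
\]
Call $\ell\in[m]$ good if $q(\ell)\ge q(\ell-1)/2$. At most $B+1$ values are not good. Since $m-1>2(B+1)$, there is an $\ell_0\in[m-1]$ such that both $\ell_0$ and $m-\ell_0$ are good.

Let $\ell<m$ be good. Then $f(\ell-1)\le2\ell f(\ell)/n$. A set $Y$ with $|Y|\le md\le n/(2m)$ therefore meets at most $\ell f(\ell)/m<f(\ell)$ members of $\mathcal F_\ell$, so some member avoids $Y$. We can thus choose greedily $d$ members of $\mathcal F_{\ell_0}$ and $d$ members of $\mathcal F_{m-\ell_0}$, all disjoint. Joining them in pairs gives the required sets.
\end{proof}

\subsection{The divide step}
\begin{proof}[Proof of Proposition \ref{prop:divide}]
The intervals held by the nodes always partition $V_i$, and after $h$ splittings they are singletons. The bounds on the kits follow from the stopping rule for dealing, with $d=K$ at the root and $d=2$ elsewhere.

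For a node $\nu$ other than the root, let $Z(\nu)$ be the total projection of everything ever handed to it. Siblings have the same value, and we let $Z_i$ be the value in tier $0$. Splitting preserves total projections, and everything that a node receives is either kept or passed on. Hence $\lambda(V_i)=\lambda(E_i)+KZ_i$, and for each child $\nu'$ of $\nu$,
\[
Z(\nu)=\lambda(\kit(\nu))+2Z(\nu').
\]
The first coordinates show that a node of tier $t$ receives at most $N/(K2^t)$ indices. This is less than one for $t=h$, so nothing reaches tier $h$. Unrolling the recursion along a path gives Eqn.~(\ref{eqn:path}).

Now consider one of the $h$ stages. After splitting, the root holds fewer than $4m^2K$ intervals, so it hands fewer than $4m^2$ to each child. Any other node holds fewer than $8m^2$ intervals after splitting. If it receives at most $8m^2$ more, then it handles at most $16m^2$ and hands at most $8m^2$ to each child. By induction on the tier, these bounds hold everywhere. The actions of a node depend only on what it receives from its parent. So a path is evaluated by following $h$ nodes through $h$ stages, with at most $16m^2$ projections each time.
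\end{proof}

\section{Post-selection (Proof of Theorem \ref{thm:post})}\label{app:post}

We need the bounded differences inequality.

\begin{lem}[McDiarmid \cite{McD}]\label{lem:mcd}
Let $F$ be a function of $Q$ independent random variables that changes by at most one when a single variable changes. Then $\Pr[F\ge\mathbb EF+a]\le\exp(-2a^2/Q)$ for all $a>0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:post}]
\textit{\underline{Some tuple has many votes.}} Let $d=(1-\delta)R$, which is a positive integer. Give each position of the training pool the signature of its path as its value. By (\ref{eqn:count}), sums of $m$ signatures take at most $2^B$ values. Apply Lemma \ref{lem:equal} a total of $G/m$ times, each time removing $d$ disjoint $m$-element sets with equal sums. This is possible because at least
\[
Q-Gd=\delta GR=2m^2R\ge2m^2d
\]
positions always remain. Joining one set from each application gives $d$ disjoint groups with a common sum. So $s^*$ has at least $(1-\delta)R$ votes.

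\textit{\underline{The conical identity.}} In particular, $s^*$ is a sum of $G$ signatures. Adding Eqn.~(\ref{eqn:path}) over the corresponding paths gives $\sum_t2^t\sigma_{i,t}=GZ_i$. Hence $\sum_tn_t\sigma_{i,t}=KZ_i=\lambda(V_i)-\lambda(E_i)$, which is Eqn.~(\ref{eqn:cone}).

\textit{\underline{The votes generalize.}} Let $\mu_s$ be the expectation of $\votes_s$ on a pool of independent uniform paths. Changing one path changes $\votes_s$ by at most one. By Lemma \ref{lem:mcd}, for each fixed $s$,
\[
\Pr[\votes_s\ge\mu_s+\delta R]\le\exp(-2\delta^2R^2/Q)=e^{-2G}.
\]
A sum of $G$ signatures is a sum of $G/m$ sums of $m$ signatures, so there are at most $2^{BG/m}\le2^{G/2}$ candidates for $s$. By a union bound, $\mu_{s^*}\ge(1-2\delta)R$ except with probability $2^{G/2}e^{-2G}\le e^{-G}\le\delta$.

The pool of a uniform ticket is independent of the training pool, and its tier-$t$ nodes are sampled without replacement. We can generate it by drawing $Q$ independent uniform paths in order. Whenever the tier-$t$ node of a path has already been used, we replace the path by a uniform path through a uniform unused node. The expected number of replacements is at most $Q^2/(2K)=\delta R/2$. So the expected number of votes for $s^*$ in this pool is at least $\mu_{s^*}-\delta R/2$. The ticket number is uniform in $[R]$, so the ticket is blank with probability at most $\delta+2\delta+\delta/2\le4\delta$.
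\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We give the main argument first. Its three lemmas are proved in the subsections that follow.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For an admissible $\phi$, define the extended oracle
\[
\widehat O_\phi(u,v)=\big(\phi(u),\,O_{I^\phi}(u,v)\big).
\]
The output $\phi(\mathcal A(I^\phi))$ is produced by an algorithm $\widehat{\mathcal A}$ that makes exactly $2T$ queries to $\widehat O_\phi$. It runs $\mathcal A$, looks up the output indices, and adds dummy queries if necessary. We defer all its measurements to the end.

The \emph{context} consists of $\tau$ and all random choices of Algorithm \ref{alg:main}, except the choice of the tickets opened in round $\tau$ and the choices made after that round. It determines the set $\mathcal B$, the sets $E_i$, the anchors, the layout and all tickets of round $\tau$. Call a ticket \emph{usable} if it is not blank and all indices in its packet are covered. Call the context \emph{good} if all indices in all $E_i$ are covered and every class $(i,t)$ has at least $(1-1/P)n_t$ usable tickets.

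\begin{lem}\label{lem:good}
The context is good with probability at least $1-6\epsilon$.
\end{lem}

If the context is not good, let $\pi$ be the identity. From now on fix a good context. In each class fix exactly $(1-1/P)n_t$ usable tickets, and call them \emph{reserved}.

\textit{\underline{The permutation.}} In each part choose one of the $P$ segments uniformly, and call it the \emph{remainder segment}. The other segments have exactly $(1-1/P)n_t$ slots of class $(i,t)$. Fill them by a uniform bijection with the reserved tickets, independently for each class. No index has been written twice. By Eqn.~(\ref{eqn:cone}), the indices of $V_i$ that have not been written have projection
\begin{equation}\label{eqn:rem}
\lambda(V_i)-\lambda(E_i)-\Big(1-\frac1P\Big)\sum_tn_t\sigma_{i,t}=\sum_t\frac{n_t}P\,\sigma_{i,t}.
\end{equation}
This is the projection of any filled segment. In particular, the number of these indices is the length of a segment. Write them into the remainder segment in increasing order. This defines the admissible permutation $\pi$.

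\textit{\underline{The intermediate fillings.}} We compare $\pi$ with four random fillings.
\begin{itemize}
\item $\phi_1$ agrees with $\pi$ outside the remainder segments. Each slot of a remainder segment gets an independent uniform reserved ticket of its class.
\item $\phi_2$ gives every slot an independent uniform reserved ticket of its class.
\item $\phi_3$ draws $r$ independent uniform reserved tickets in each class. Every slot gets an independent uniform choice among these.
\item $\phi_4$ is like $\phi_3$, but draws from all tickets and aborts on a blank one. This is the filling of Algorithm \ref{alg:main}.
\end{itemize}

\begin{lem}[Locality]\label{lem:local}
For a filling $\phi$ by reserved tickets, $\widehat O_\phi(u,v)$ is determined by $I$, the context, $u$, $v$, and the tickets in the at most two slots that contain $u$ or $v$. Moreover, $\widehat O_\pi(u,v)=\widehat O_{\phi_1}(u,v)$ unless $u$ or $v$ lies in a remainder segment.
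\end{lem}

\begin{lem}\label{lem:range}
Fix the remainder segments. For any quantum algorithm with at most $2T$ queries, the outputs with the oracles $\widehat O_{\phi_1}$, $\widehat O_{\phi_2}$ and $\widehat O_{\phi_3}$ are at pairwise distance $\mathcal O(\epsilon^2/T^2)$. The algorithm may depend on $I$, the context and the remainder segments.
\end{lem}

\textit{\underline{From $\pi$ to $\phi_1$.}} Consider the following test. Choose $j\in[2T]$ uniformly, run $\widehat{\mathcal A}$ until just before its $j$-th query, and measure the query. Accept if one of its two positions lies in a remainder segment. The filling $\phi_2$ is independent of the choice of the remainder segments, and a fixed position lies in one of them with probability at most $1/P$. So the test accepts $\widehat O_{\phi_2}$ with probability at most $2/P\le2\epsilon^2/T^2$. By Lemma \ref{lem:range}, it accepts $\widehat O_{\phi_1}$ with probability $w=\mathcal O(\epsilon^2/T^2)$.

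By Lemma \ref{lem:local}, we may apply Lemma \ref{lem:bbbv} to each realization of $(\widehat O_\pi,\widehat O_{\phi_1})$, with $J$ the set of queries that the test accepts. Since $w=\frac1{2T}\sum_j\mathbb Ew_j$, Jensen's inequality bounds the distance between the outputs of $\widehat{\mathcal A}$ by
\[
2\,\mathbb E\sum_{j=1}^{2T}\sqrt{w_j}\le4T\sqrt w=\mathcal O(\epsilon).
\]

\textit{\underline{From $\phi_1$ to $\phi_4$.}} Passing from $\phi_1$ to $\phi_3$ changes the output by $\mathcal O(\epsilon)$, by Lemma \ref{lem:range}. A uniform ticket is reserved with probability $1-1/P$. So $\phi_3$ and $\phi_4$ can be coupled to agree except with probability $ghr/P=gh/c\le\epsilon$.

Adding these errors, averaging over the context and using Lemma \ref{lem:good} proves the theorem.
\end{proof}

\subsection{Proof of Lemma \ref{lem:good}}
\begin{proof}
Imagine running all $L$ rounds, each adding its sketch to $\mathcal B$, and choosing $\tau$ afterwards. Whenever a sketch contains an index that is not covered in its round, the span of the rows in $\mathcal B$ grows. This happens at most $\rho$ times. Hence the sketch of round $\tau$ contains an uncovered index with probability at most $\rho/L=\delta$. In particular, all indices in the sets $E_i$ are covered except with probability $\delta\le\epsilon$.

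Fix a class. Its first opened ticket is uniform, and its packet, if it has one, belongs to the sketch. By Theorem \ref{thm:post} and the previous paragraph, this ticket is unusable with probability at most $5\delta$. So the expected fraction of unusable tickets in the class is at most $5\delta$. By Markov's inequality, the fraction exceeds $1/P$ with probability at most $5\delta P=5/c$. The union bound over the $gh$ classes contributes at most $5\epsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
\begin{proof}
The stated data determine $x=\phi(u)$ and $\phi(v)$, and hence the entry of $\bm D$. The context is good and the tickets are usable, so $x$ is covered. Write $\bm W(x,:)=\sum_{y\in\mathcal B}\alpha_y\bm W(y,:)$, with coefficients that depend only on $x$, $I$ and $\mathcal B$. Then
\begin{equation}\label{eqn:prefix}
\sum_{z\le v}\bm W(x,\phi(z))=\sum_{y\in\mathcal B}\alpha_y\sum_{z\le v}\bm W(y,\phi(z)),
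\end{equation}
which is determined by $x$ and the projection of the list $(\phi(1),\dots,\phi(v))$. This list consists of whole sets $E_i$, whole packets, and an initial piece of the set or packet that occupies position $v$. A whole packet of class $(i,t)$ has projection $\sigma_{i,t}$, whichever ticket it comes from. Only the last piece can depend on the filling, which proves the first claim.

Suppose that neither $u$ nor $v$ lies in a remainder segment. Then $\pi$ and $\phi_1$ agree at $u$ and $v$, and $x=\pi(u)$ is covered. Every remainder segment lies entirely before or entirely after $v$. By Eqn.~(\ref{eqn:rem}), its contents have the same projection under $\pi$ as under $\phi_1$. So the two lists of length $v$ have equal projections, and Eqn.~(\ref{eqn:prefix}) gives equal prefix sums.
\end{proof}

\subsection{Proof of Lemma \ref{lem:range}}
\begin{proof}
In each of the three fillings the classes are independent. We change one class at a time and fix the assignments of all the others. By Lemma \ref{lem:local}, a query to $\widehat O_\phi$ can then be simulated with four queries to the function from the slots of this class to its reserved tickets. Two queries fetch the relevant tickets and two erase them. The simulator knows $I$ and the context, and its computation is unrestricted.

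To pass from $\phi_1$ to $\phi_2$, fix also the tickets in the remainder segment. On the other slots, a uniform bijection is replaced by a uniform function between two sets of size $(1-1/P)n_t\ge r$. By the first item of Lemma \ref{lem:zh}, this changes the output by $\mathcal O(T^3/r)$. To pass from $\phi_2$ to $\phi_3$, a uniform function on all slots of the class is replaced by one that factors through $[r]$. By the second item, this also costs $\mathcal O(T^3/r)$. There are $gh$ classes, and $ghT^3/r=gh/(c^2T^2)\le\epsilon^2/T^2$.
\end{proof}

\section{The Complexity of the Algorithm (Proof of Theorem \ref{thm:comp})}\label{app:comp}
\begin{proof}
Consider one part in one round. The algorithm evaluates the root and at most $(1+hr)Q$ paths. Since $h^2rQ\le Q/\delta\le K$, Proposition \ref{prop:divide} bounds the number of projections by
\[
\mathcal O\big(m^2hK+hrQ\cdot m^2h^2\big)=\mathcal O(m^2hK).
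\]
The part contributes at most $2m^2K+4m^2Ghr=\mathcal O(m^2K)$ indices to the sketch. Hence $|\mathcal B|=\mathcal O(Lgm^2K)$ in every round, and this also bounds the cost of a projection. All rounds together take $\mathcal O(h(Lgm^2K)^2)$ queries. Reading $\bm D$ and $\bm W$ on the last sketch takes at most two queries per pair, which is within the same bound. It remains to substitute $L=\rho/\delta$, $K=16m^8/\delta^7$ and $1/\delta=c^4T^5$ from Eqn.~(\ref{eqn:par}).
\end{proof}

\section{Necessity of the Hypotheses (Proof of Proposition \ref{prop:nec})}\label{app:nec}
\begin{proof}
\textit{\underline{Invariance.}} The Forrelation problem on a string of $n$ signs takes $\mathcal O(1)$ quantum queries and $\Omega(\sqrt n/\log n)$ classical queries \cite{Forr}. Store the string as a dataset with one row. All squared entries equal one, so $\bm W$ does not depend on the input, and a query to $O_I$ reveals at most one sign.

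\textit{\underline{Rank.}} Childs et al.\ \cite{Childs} join two binary trees of height $\ell$ by a random cycle that alternates between their leaves, and give the vertices random names from a set of size $n=4^\ell$. The task is to find the name of the second root, given the first. A classical algorithm with $2^{\ell/6}$ neighbor queries succeeds with probability at most $4\cdot2^{-\ell/6}$. A quantum walk succeeds for every cycle and naming, and it can be run with $\poly(\ell)$ neighbor queries \cite{Childs,BACS}.

Regard the unused names as isolated vertices. Let $\bm W_0$ be the adjacency matrix plus the diagonal matrix with entries $3-\deg(x)$, and take the dataset
\[
\bm X(x,y)=\sqrt{n^{10}+\bm W_0(x,y)}.
\]
Its rows and columns share one index set, in which the first root is a part of its own. Finding the other vertex of degree two is an invariant task. Every entry of $\bm X$ is within a factor $1+2n^{-10}$ of $n^5$. All rows have the same norm, so the tree of row norms carries no information.

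A row of $\bm W_0$ is nonnegative and sums to three. Binary search on its prefix sums thus finds the neighbors of a vertex with $\mathcal O(\ell)$ queries, and this can be done reversibly. Conversely, one neighbor query answers any query to $O_I$. So the quantum cost is $\poly(\log n)$ and the classical cost is $\Omega(n^{1/12})$.

\textit{\underline{Partial sums.}} Take one row of $n$ entries whose squares equal one, except for a square equal to two at a uniform position $x$. The task is to find $x$, and binary search does so with $\mathcal O(\log n)$ queries to $O_I$. The norm is fixed. A length-square sample is uniform with probability $n/(n+1)$ and equals $x$ otherwise. If all samples are made uniform and all entry queries return one, then the transcript is independent of $x$. A true run with $q$ operations can be coupled to agree with this transcript except with probability $\mathcal O(q/n)$. It therefore outputs $x$ with probability $\mathcal O((q+1)/n)$.
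\end{proof}

\begin{thebibliography}{99}
\bibitem{AA} S. Aaronson and A. Ambainis. The need for structure in quantum speedups. \emph{Theory of Computing}, 10, 2014.
\bibitem{Forr} S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. \emph{STOC}, 2015.
\bibitem{BT} A. Bakshi and E. Tang. An improved classical singular value transformation for quantum machine learning. \emph{SODA}, 2024.
\bibitem{BCG} S. Ben-David, A. M. Childs, A. Gily\'en, W. Kretschmer, S. Podder and D. Wang. Symmetries, graph properties, and quantum speedups. \emph{FOCS}, 2020.
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 26, 1997.
\bibitem{BACS} D. W. Berry, G. Ahokas, R. Cleve and B. C. Sanders. Efficient quantum algorithms for simulating sparse Hamiltonians. \emph{Commun. Math. Phys.}, 270, 2007.
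\bibitem{Chailloux} A. Chailloux. A note on the quantum query complexity of permutation symmetric functions. \emph{ITCS}, 2019.
\bibitem{CHKO} S. Chakrabarti, D. Herman, J. L. Kim and G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069, 2026.
\bibitem{Chia} N.-H. Chia, A. Gily\'en, T. Li, H.-H. Lin, E. Tang and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. \emph{STOC}, 2020. arXiv:1910.06151.
\bibitem{CLW} N.-H. Chia, H.-H. Lin and C. Wang. Quantum-inspired sublinear classical algorithms for solving low-rank linear systems. arXiv:1811.04852, 2018.
\bibitem{Childs} A. M. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann and D. A. Spielman. Exponential algorithmic speedup by a quantum walk. \emph{STOC}, 2003.
\bibitem{DHLT} Y. Du, M.-H. Hsieh, T. Liu and D. Tao. A quantum-inspired algorithm for general minimum conical hull problems. arXiv:1907.06814, 2019.
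\bibitem{EiSh} F. Eisenbrand and G. Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.}, 34, 2006.
\bibitem{ER} P. Erd\H{o}s and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35, 1960.
\bibitem{ES} P. Erd\H{o}s and A. S\'ark\"ozy. Arithmetic progressions in subset sums. \emph{Discrete Math.}, 102, 1992.
\bibitem{GLT} A. Gily\'en, S. Lloyd and E. Tang. Quantum-inspired low-rank stochastic regression with logarithmic dependence on the dimension. arXiv:1811.04909, 2018.
\bibitem{HLYZ} Y. Huang, L. Li, Z. Ye and S. Zheng. Optimal separations between randomized and quantum query complexity under permutation symmetry. arXiv:2611.08919, 2026.
\bibitem{JLS} D. Jethwani, F. Le Gall and S. K. Singh. Quantum-inspired classical algorithms for singular value transformation. arXiv:1910.05699, 2019.
\bibitem{KLL} Z. Karnin, K. Lang and E. Liberty. Optimal quantile approximation in streams. \emph{FOCS}, 2016.
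\bibitem{KP} I. Kerenidis and A. Prakash. Quantum recommendation systems. \emph{ITCS}, 2017.
\bibitem{LG} F. Le Gall. Robust dequantization of the quantum singular value transformation and quantum machine learning algorithms. arXiv:2304.04932, 2023.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{MP} J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. \emph{Theoret. Comput. Sci.}, 12, 1980.
\bibitem{Tang} E. Tang. A quantum-inspired classical algorithm for recommendation systems. \emph{STOC}, 2019.
\bibitem{TangPCA} E. Tang. Quantum-inspired classical algorithms for principal component analysis and supervised clustering. arXiv:1811.00414, 2018.
\bibitem{Z12} M. Zhandry. How to construct quantum random functions. \emph{FOCS}, 2012.
\bibitem{Z15} M. Zhandry. A note on the quantum collision and set equality problems. \emph{Quantum Inf. Comput.}, 15, 2015. arXiv:1312.1027.
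\end{thebibliography}

\end{document}
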